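\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\GG}{\mathbf G}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\MM}{\mathcal M}

\begin{document}

\title[Exact sets in multivariate prediction theory]{Exact sets of integers in multivariate prediction theory are almost periodic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
A set $S\subseteq\ZZ$ is exact, in the sense of {\sc M.~Frank} and {\sc L.~Klotz}, if prediction from $S$ in $L^2(W)$ is dual to prediction from the complement of $S$ in $L^2(W^{-1})$ for all matrix weights $W$, of all sizes, with $W$ and $W^{-1}$ integrable. We prove that the translates of every exact set are totally bounded with respect to upper Banach density. Hence exact sets have discrete spectrum and zero entropy. The proof uses Szemer\'edi's theorem and weights of size eight. We also show that Sturmian sets, Toeplitz sets with boundedly many holes, and the past enlarged by a lacunary set are exact. A coding of a minimal rotation of a torus by a window with $C^2$ boundary is exact precisely if it reduces to dimension at most one.

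\section{{\bf Introduction}}

The duality method of {\sc T.~Nakazi} \cite{N}, developed further by {\sc A.~G.~Miamee} and {\sc M.~Pourahmadi} \cite{MiP}, compares a stationary sequence with spectral density $W$ and one with spectral density $W^{-1}$. Let $\Delta_S$ be the error in predicting the first sequence at time $0$ from its values on $S\subseteq\ZZ\setminus\{0\}$. Let $\tilde\Delta_{S^c}$ be the error in predicting the second from the set $S^c$ of the remaining non-zero times. The method leads one to expect that
\begin{equation}\label{1.1}
 \Delta_S=\tilde\Delta_{S^c}^{-1}.
\end{equation}
For univariate sequences this formula is quoted as a general principle, see \cite[(1.5)]{KPI}, where it is attributed to \cite{CMiP,U}.

{\sc M.~Frank} and {\sc L.~Klotz} \cite{FK} carried the method over to multivariate processes on a discrete abelian group $\GG$. They noticed that (\ref{1.1}) rests on an unproved approximation property: a function with spectrum in $S$ has to be a limit, in the weighted norm, of polynomials with spectrum in $S$. They called $S$ exact if this holds for all matrix weights which are integrable together with their inverses. They proved that finite sets, half-lines, their complements and their finite alterations are exact, and left the general case open. The dual formulas of {\sc L.~Klotz} and {\sc C.~M\"adler} \cite{KM} hold for arbitrary $S$, but involve the whole annihilator of $S$ and so do not decide the question. Relations to basis properties of the exponentials are discussed in \cite{MiP,Mi}. The analogous problem for non-harmonic exponentials, known as hereditary completeness, is treated in \cite{BBB,Se}.

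Our main result is a structure theorem which applies to every exact subset of $\ZZ$. For each $\varepsilon>0$, the integers $n$ such that
\[
 S\bigtriangleup(S+n)\quad\text{has upper Banach density less than }\varepsilon
\]
form a set with bounded gaps. The corresponding assertion holds for $\ZZ^d$, and for every $\GG$ in which all subgroups $m\GG$, $m\ge1$, have finite index. Thus an observation set without long-range order violates the multivariate duality formula for some process and some unobserved time. This happens, for example, almost surely when observations are lost independently with a fixed probability in $(0,1)$.

The result may be compared with the theorem of {\sc H.~Helson} \cite{H} that the spectrum of an idempotent measure on the circle differs finitely from a periodic set. For exact sets, however, almost periodicity cannot be improved to periodicity, because Sturmian sets turn out to be exact.

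Section three expresses exactness as a Parseval identity without weights and describes a configuration of arithmetic progressions which rules it out. In Section four Szemer\'edi's theorem produces this configuration and gives the main result. Section five provides three families of aperiodic exact sets, one of which extends Nakazi's prediction problem to infinitely many observed future values. Section six classifies the exact sets among codings of minimal torus rotations by $C^2$ windows.

We do not obtain a characterization of all exact sets, and Section six shows that almost periodicity is not sufficient. Our necessary conditions use $8\times8$ weights. We do not claim that they follow from duality for scalar weights alone.

\section{{\bf Preliminaries}}

Let $\GG$ be a discrete abelian group, $\GG^*$ its dual group and $\lambda$ the Haar probability measure on $\GG^*$. The character of $\GG^*$ given by $a\in\GG$ is denoted by $e_a$. The spectrum of an integrable scalar, vector or matrix valued function $f$ is the set of all $a$ with $\hat f(a)=\int f\bar e_a\,d\lambda\ne0$. Vectors of $\mathbb C^q$ are rows, so that $fg^*=\sum_jf_j\bar g_j$, and $|\cdot|$ is their euclidean norm. We put $\NN=\{1,2,\dots\}$. The dual of $\ZZ$ is identified with $\TT=\mathbb R/\ZZ$.

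Let $\tilde{\mathcal W}_q$ be the class of functions $W$ on $\GG^*$ with values in the positive definite $q\times q$-matrices such that $W$ and $W^{-1}$ are integrable. The space $L^2(W)$ consists of the $q\times q$-matrix valued functions $F$ for which $FWF^*$ is integrable. It is a left Hilbert module under $(F,G)=\int FWG^*\,d\lambda$. The map $F\mapsto FW$ is an isometry of $L^2(W)$ onto $L^2(W^{-1})$, and both spaces are continuously embedded in $L^1$, see \cite[Section 3]{FK}.

For $S\subseteq\GG$ let $\MM(S)$ be the closure in $L^2(W)$ of the matrix polynomials with spectrum in $S$. If $0\notin S$, let $S^c=\GG\setminus(S\cup\{0\})$ and $\Delta_S=(I-P_SI,I-P_SI)$, where $P_S$ is the orthogonal projection onto $\MM(S)$. A tilde marks the corresponding objects for $W^{-1}$. The module
\[
 \MM(S)^d=\Big\{G\in L^2(W^{-1}):\int FG^*\,d\lambda=0\text{ for all }F\in\MM(S)\Big\}
\]
consists of all functions of $L^2(W^{-1})$ with spectrum in $\GG\setminus S$. By \cite[Thm.~3.2]{FK}, if $0\notin S$ and $\tilde I_S$ is the orthogonal projection of $I$ onto $\MM(S\cup\{0\})^d$, then
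\begin{equation}\label{2.1}
 \Delta_S^{-1}=(I-\tilde I_S,I-\tilde I_S)_\sim .
\end{equation}
We call $S$ {\it $q$-exact} if $\tilde\MM(\GG\setminus S)=\MM(S)^d$ for every $W\in\tilde{\mathcal W}_q$. It is {\it exact} ($\GG$-exact in \cite{FK}) if it is $q$-exact for every $q\in\NN$.

A mean is a translation invariant, finitely additive probability measure defined on all subsets of $\GG$. The upper Banach density $d^*(E)$ is the supremum of $\mathfrak m(E)$ over all means $\mathfrak m$. For $\GG=\ZZ$ it has the familiar form
\[
 d^*(E)=\lim_{N\to\infty}\max_{a\in\ZZ}\frac{\#\big(E\cap(a,a+N]\big)}N .
\]
The function $d^*$ is invariant and subadditive. It vanishes on every set which has infinitely many pairwise disjoint translates. Integration of $\sum_{j=1}^N1_E(b+ju)$ over $b$ with respect to a mean gives
\begin{equation}\label{2.2}
 N\,d^*(E)\le\max_{b\in\GG}\#\{1\le j\le N:b+ju\in E\},\qquad u\in\GG,\ N\in\NN .
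\end{equation}
For a given set $S$ we write
\[
 \rho(u)=d^*\big(S\bigtriangleup(S+u)\big).
\]
Then $\rho(-u)=\rho(u)$ and $\rho(u+v)\le\rho(u)+\rho(v)$. We call $S$ {\it almost periodic} if for each $\varepsilon>0$ finitely many translates of $\{u:\rho(u)<\varepsilon\}$ cover $\GG$. This is Bohr's definition with Weyl's seminorm in place of the uniform norm. It does not require $1_S$ to be a limit of trigonometric polynomials in that seminorm, a property which already fails for the exact set $\NN\subseteq\ZZ$. Related notions are studied in \cite{LSS}.

We use the theorem of {\sc E.~Szemer\'edi} \cite{Sz} in its finite form. For $\delta>0$ and $L\in\NN$ there is $N\in\NN$ such that every subset of $\{1,\dots,N\}$ with at least $\delta N$ elements contains an arithmetic progression of $L+1$ distinct terms.

\section{{\bf Criteria for exactness}}

We first remove the weight from the problem and relate exactness to (\ref{1.1}).

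\begin{lemma}\label{L3.1}
For $S\subseteq\GG$ and $q\in\NN$ the following are equivalent.
\begin{itemize}
\item[(i)] $S$ is $q$-exact.
\item[(ii)] If $f$ and $g$ are integrable $\mathbb C^q$-valued functions with spectra in $S$ and $\GG\setminus S$, respectively, and if $fg^*$ is integrable, then $\int fg^*\,d\lambda=0$.
\item[(iii)] $\Delta_{S-a}=\tilde\Delta_{(S-a)^c}^{-1}$ for all $W\in\tilde{\mathcal W}_q$ and all $a\in\GG\setminus S$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $W$, let $\mathcal N$ be the closed module of all functions of $L^2(W)$ with spectrum in $S$, and put $\mathcal D=\mathcal N\ominus\MM(S)$. A function $F\in L^2(W)$ belongs to $\mathcal D$ if and only if $F$ has spectrum in $S$ and $FW$ has spectrum in $\GG\setminus S$. Hence $\mathcal DW=\MM(S)^d\ominus\tilde\MM(\GG\setminus S)$, and (i) means that $\mathcal D=\{0\}$ for every $W$.

Assume (ii). If $f$ is a row of $F\in\mathcal D$, the choice $g=fW$ gives $\int fWf^*\,d\lambda=0$. So (i) holds.

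Assume (i), and let $f,g$ be as in (ii). Define pointwise
\begin{gather*}
 A=I+f^*f,\qquad B=I+g^*g,\\
 C=(A^{1/2}BA^{1/2})^{1/2},\qquad W=A^{-1/2}CA^{-1/2}.
\end{gather*}
Thus $W$ is the geometric mean \cite{PW} of $A^{-1}$ and $B$. With the usual trace we have $\operatorname{Tr}(AW)=\operatorname{Tr}(BW^{-1})=\operatorname{Tr}C$, that is,
\begin{equation}\label{3.1}
 \operatorname{Tr}W+fWf^*=\operatorname{Tr}W^{-1}+gW^{-1}g^*=\operatorname{Tr}C .
\end{equation}
The $(q+1)\times q$-matrices $X=\binom If$ and $Y=\binom Ig$ satisfy $X^*X=A$ and $Y^*Y=B$. By polar decomposition the trace norm of $A^{1/2}B^{1/2}$, which is $\operatorname{Tr}C$, equals that of
\[
 XY^*=\begin{pmatrix}I&g^*\\ f&fg^*\end{pmatrix}.
\]
Therefore $\operatorname{Tr}C\le q+|f|+|g|+|fg^*|$, and all terms of (\ref{3.1}) are integrable. In particular $W\in\tilde{\mathcal W}_q$. Let $F$ and $G$ have first rows $f$ and $g$, and all other rows zero. Then $F\in\mathcal N=\MM(S)$ and $G\in\MM(S)^d$, whence $\int fg^*\,d\lambda=0$.

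It remains to consider (iii). If $0\notin S$, apply (\ref{2.1}) to $W^{-1}$ and $S^c$. It shows that $\tilde\Delta_{S^c}^{-1}$ is the error matrix of the best approximation of $I$ from $\mathcal N$. Thus
\[
 \Delta_S-\tilde\Delta_{S^c}^{-1}=(P_{\mathcal D}I,P_{\mathcal D}I),
\]
where $P_{\mathcal D}$ is the orthogonal projection onto $\mathcal D$. Multiplication by a character is an isometry of $L^2(W)$. So for arbitrary $S$ condition (iii) says that $e_aI\perp\mathcal D$ for all $a\notin S$ and all $W$. For $a\in S$ this orthogonality always holds. Since the polynomials are dense in $L^2(W)$, conditions (iii) and (i) are equivalent.
\end{proof}

We shall violate (ii) by a telescoping sum of Fej\'er kernels. The idea of losing the integral of a product through concentration is familiar from other fields, cf.\ the examples of {\sc V.~V.~Zhikov} \cite{Zh} for weighted Sobolev spaces and the construction in \cite{MS}.

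For $k\in\NN$ and $|z|=1$ put
\[
 D_k(z)=2^{-k/2}\sum_{j=0}^{2^k-1}z^j,\qquad Q_k(z)=\sum_{j=1}^{2^k}(1-j2^{-k})z^j,
\]
so that
\begin{equation}\label{3.2}
 |D_k(z)|^2=1+Q_k(z)+Q_k(z^{-1}).
\end{equation}
The polynomial $Q_k$ is the average of the sums $z+\dots+z^n$, $0\le n<2^k$. The logarithmic bound for Dirichlet kernels therefore gives $\|D_k\|_1=O(k2^{-k/2})$ and $\|Q_k\|_1=O(k)$. By uniform approximation we fix, once and for all, real trigonometric polynomials $\Phi_k\ge|D_k|$ and $\Psi_k\ge1+|Q_k|$ whose constant terms are $O(k2^{-k/2})$ and $O(k)$, respectively. Let the integer $R_k\ge2^k$ bound their degrees.

A sequence $(v_k)_{k\ge k_0}$ in $\GG$ will be called {\it dissociate} if a finite sum $\sum c_kv_k$ with integers $|c_k|\le R_k$ vanishes only when all $c_k$ are zero. For $L\in\NN$ and $u\in\GG$ define
\[
 E_L(u)=\{a\in\GG\setminus S:a+u,\,a+2u,\dots,a+Lu\in S\}.
\]

\begin{theorem}\label{T3.2}
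Let $(v_k)_{k\ge k_0}$ be dissociate. Suppose that for all $k,l\ge k_0$ with $|k-l|=1$ and for both signs $\sigma=\pm1$ there is $a=a(k,l,\sigma)\in\GG$ with
\begin{equation}\label{3.3}
 a+iv_l\in E_{2^k}(\sigma v_k),\qquad 0\le i<2^l .
\end{equation}
Then $S$ is not $8$-exact.
\end{theorem}

\begin{proof}
Write $z_k=e_{v_k}$ and $K_k=|D_k(z_k)|^2$. For $k,l,\sigma$ and $a$ as in (\ref{3.3}) put
\[
 f_{k,l,\sigma}=e_aD_l(z_l)Q_k(z_k^\sigma),\qquad g_{k,l,\sigma}=(l-k)\,e_aD_l(z_l).
\]
These polynomials have spectra in $S$ and $\GG\setminus S$, respectively. By (\ref{3.2}),
\[
 \sum_{\sigma=\pm1}f_{k,l,\sigma}\,\overline{g_{k,l,\sigma}}=(l-k)K_l(K_k-1).
\]
Form a $\mathbb C^8$-valued polynomial $f_k$ from the four functions $f_{k,k+1,\pm1}$ and $f_{k+1,k,\pm1}$. Place them in the first four coordinates if $k$ is odd and in the last four if $k$ is even, and let the other coordinates be zero. Form $g_k$ in the same way. Then
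\begin{equation}\label{3.4}
 f_kg_k^*=K_{k+1}(K_k-1)-K_k(K_{k+1}-1)=K_k-K_{k+1},
\end{equation}
and $f_kg_l^*=0$ if $|k-l|=1$. Both $|f_k|$ and $|g_k|$ are bounded by
\[
 H_k=2\Psi_k(z_k)\Phi_{k+1}(z_{k+1})+2\Phi_k(z_k)\Psi_{k+1}(z_{k+1}).
\]
If $T_k$ are trigonometric polynomials of degree at most $R_k$, dissociateness implies that the integral of a finite product $\prod T_k(z_k)$ over distinct indices is the product of the constant terms. Hence $\int K_k\,d\lambda=1$, $\int H_k\,d\lambda=O(k^22^{-k/2})$ and
\begin{equation}\label{3.5}
 \int H_kH_l\,d\lambda=\int H_k\,d\lambda\int H_l\,d\lambda,\qquad |k-l|\ge2 .
\end{equation}
It follows that $f=\sum_kf_k$ and $g=\sum_kg_k$ converge absolutely almost everywhere and in $L^1$. Their spectra lie in $S$ and $\GG\setminus S$. Moreover $K_k\le H_k^2\to0$ almost everywhere. So (\ref{3.4}) yields
\[
 fg^*=K_{k_0}+\sum_{|k-l|\ge2}f_kg_l^*\qquad\text{almost everywhere.}
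\]
By (\ref{3.5}) the last series converges absolutely in $L^1$. Each of its terms has integral zero, because $f_k$ and $g_l$ are polynomials with disjoint spectra. Thus $fg^*$ is integrable with integral $1$, and Lemma \ref{L3.1} applies.
\end{proof}

\section{{\bf Almost periodicity of exact sets}}

We come to the main result.

\begin{theorem}\label{T4.1}
Let $S$ be an $8$-exact subset of a discrete abelian group $\GG$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is $m\in\NN$ such that finitely many translates of $\{u:\rho(u)<\varepsilon\}$ cover $m\GG$.
\item[(b)] If $m\GG$ has finite index in $\GG$ for every $m\in\NN$, then $S$ is almost periodic.
\end{itemize}
In particular, every exact subset of $\ZZ^d$ is almost periodic.
\end{theorem}

The proof rests on two consequences of Szemer\'edi's theorem. The first shows that a translation which changes $S$ substantially produces many ends of long progressions in $S$.

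\begin{lemma}\label{L4.2}
For $\varepsilon>0$ and $L\in\NN$ there are $M\in\NN$ and $\delta>0$ with the following property. If $u\in\GG$ and $\rho(M!\,u)\ge4\varepsilon$, then for some $r\in\{1,\dots,M\}$
\[
 d^*(E_L(ru))=d^*(E_L(-ru))\ge\delta .
\]
\end{lemma}

\begin{proof}
Put $C_L(v)=\{a:a+v,\dots,a+Lv\in S\}$. Then $E_L(v)=C_L(v)\setminus S$ and $C_L(v)\cap S=C_{L+1}(v)+v$. Hence every mean satisfies
\[
 \mathfrak m(E_L(v))=\mathfrak m(C_L(v))-\mathfrak m(C_{L+1}(v)).
\]
Since $C_L(-v)$ is a translate of $C_L(v)$ for every $L$, we obtain $d^*(E_L(v))=d^*(E_L(-v))$ for all $v$.

Choose $M$ such that each subset of $\{1,\dots,M\}$ with at least $\varepsilon M$ elements contains a progression of $L+1$ terms. Let
\[
 Y=S\setminus\bigcup_{r=1}^MC_L(ru).
\]
For no $b$ does the set $\{1\le j\le M:b+ju\in Y\}$ contain a progression $j,j+r,\dots,j+Lr$ with $r\ge1$, since otherwise $b+ju\in Y\cap C_L(ru)$. So (\ref{2.2}) gives $d^*(Y)\le\varepsilon$.

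Let $Z=\{a\in S:a+M!\,u\notin S\}$. By invariance, every mean gives $Z$ half the mass of $S\bigtriangleup(S+M!\,u)$. Thus $d^*(Z)\ge2\varepsilon$ and $d^*(Z\setminus Y)\ge\varepsilon$.

Take $a\in Z\setminus Y$ and $r\le M$ with $a\in C_L(ru)$. Since $r$ divides $M!$, there is a least $j\in\NN$ with $a+jru\notin S$, and $L<j\le M!$. For this $j$ we have $a+jru\in E_L(-ru)$. Consequently
\[
 Z\setminus Y\subseteq\bigcup_{r=1}^M\bigcup_{j=1}^{M!}\big(E_L(-ru)-jru\big),
\]
and the lemma holds with $\delta=\varepsilon/(M\cdot M!)$.
\end{proof}

\begin{lemma}\label{L4.3}
For $\delta>0$ and $t,L\in\NN$ there is $N\in\NN$ with the following property. If $u\in\GG$ and $E_1,\dots,E_t\subseteq\GG$ satisfy $d^*(E_i)\ge\delta$, then there are $s\in\{1,\dots,N\}$ and $a_1,\dots,a_t\in\GG$ such that $a_i+jsu\in E_i$ for all $i$ and $0\le j\le L$.
\end{lemma}

\begin{proof}
Take $N$ from Szemer\'edi's theorem for the density $(\delta/2)^t$ and $L+1$ terms. By (\ref{2.2}) there are $b_i\in\GG$ such that the sets $J_i=\{1\le j\le N:b_i+ju\in E_i\}$ have at least $\delta N$ elements. For $J,J'\subseteq\{1,\dots,N\}$ we have
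\[
 \sum_{|c|<N}\#\big(J\cap(J'+c)\big)=\#J\cdot\#J' .
\]
Using this $t-1$ times we find integers $c_i$ such that $J_1\cap(J_2+c_2)\cap\dots\cap(J_t+c_t)$ has at least $(\delta/2)^tN$ elements. This set contains a progression of $L+1$ terms, and we let $s$ be its difference.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4.1}]
Part (b) follows at once from (a). Suppose that (a) fails for some positive number, which we write as $8\varepsilon$. Then for every $m\in\NN$ one can choose successively $b_1,b_2,\ldots\in\GG$ with $\rho(mb_i-mb_j)\ge8\varepsilon$ for $i\ne j$. The translates $U_m+b_i$ of the set
\[
 U_m=\{u\in\GG:\rho(mu)<4\varepsilon\}
\]
are pairwise disjoint, so $d^*(U_m)=0$. The solutions $u$ of an equation $mu=b$ lie in one translate of $U_m$. Hence they also form a set of density zero.

For $k\in\NN$ let $M_k$ and $\delta_k$ be given by Lemma \ref{L4.2} for $\varepsilon$ and $L=2^k$. Put $N_0=0$ and $\delta_0=1$. Define $N_k$ recursively as the number given by Lemma \ref{L4.3} for
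\[
 \delta=\min(\delta_{k-1},\delta_{k+1}),\qquad t=2N_{k-1}+2,\qquad L=2^kM_k .
\]
Next choose $u_1,u_2,\ldots\in\GG$ successively such that
\begin{equation}\label{4.1}
 \rho(M_k!\,su_k)\ge4\varepsilon,\qquad 1\le s\le N_k,
\end{equation}
and
\begin{equation}\label{4.2}
 cu_k\ne\sum_{l<k}c_lu_l\quad\text{for integers } 1\le c\le R_kM_kN_k,\ |c_l|\le R_lM_lN_l .
\end{equation}
This is possible because each step excludes only finitely many sets of density zero.

By (\ref{4.1}) and Lemma \ref{L4.2}, for every $s\in\{1,\dots,N_k\}$ there is an element $v_k(s)=rsu_k$, with $1\le r\le M_k$, such that both sets
\[
 F_k^\pm(s)=E_{2^k}(\pm v_k(s))
\]
have upper Banach density at least $\delta_k$. We have to select one value of $s$ for each $k$ in such a way that neighbouring choices fit together in both directions.

Fix $k\ge1$ and $s'\in\{1,\dots,N_{k+1}\}$. Apply Lemma \ref{L4.3} with $u=u_k$ to the $2N_{k-1}+2$ sets
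\begin{equation}\label{4.3}
 F_{k+1}^\pm(s')\qquad\text{and}\qquad F_{k-1}^\pm(s''),\quad 1\le s''\le N_{k-1}.
\end{equation}
It provides a number $s=\varphi_k(s')\in\{1,\dots,N_k\}$ such that each set in (\ref{4.3}) contains a progression $\{a+jsu_k:0\le j\le2^kM_k\}$. That progression contains $\{a+iv_k(s):0\le i<2^k\}$.

We have defined maps $\varphi_k:\{1,\dots,N_{k+1}\}\to\{1,\dots,N_k\}$. An inverse limit of non-empty finite sets is non-empty. So there is a sequence $(s_k)$ with $s_k=\varphi_k(s_{k+1})$ for all $k\ge1$. Put $v_k=v_k(s_k)$. By construction the sets $E_{2^{k+1}}(\pm v_{k+1})$, and for $k\ge2$ also the sets $E_{2^{k-1}}(\pm v_{k-1})$, each contain a progression of $2^k$ terms with difference $v_k$. This is condition (\ref{3.3}) with $k_0=1$. By (\ref{4.2}) the sequence $(v_k)$ is dissociate. Theorem \ref{T3.2} now shows that $S$ is not $8$-exact, a contradiction.
\end{proof}

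For $S\subseteq\ZZ$ let $X_S$ be the closure of the translates of $1_S$ in $\{0,1\}^{\ZZ}$.

\begin{corollary}\label{C4.4}
Let $S\subseteq\ZZ$ be $8$-exact. Then the shift has discrete spectrum with respect to every invariant probability measure on $X_S$. The number of different blocks of length $N$ in $1_S$ is $\exp(o(N))$.
\end{corollary}

\begin{proof}
Let $\mu$ be such a measure and let $x_n$ be the coordinate functions. Every finite block of a point of $X_S$ occurs in $1_S$. Hence
\[
 \int|x_n-x_0|^2\,d\mu=\lim_{N\to\infty}\int\frac1N\sum_{j=1}^N|x_{j+n}-x_j|\,d\mu\le\rho(n).
\]
By Theorem \ref{T4.1} the coordinate functions have relatively compact orbits in $L^2(\mu)$. So do their finite products, which span a dense subspace. A vector with relatively compact orbit under a unitary operator lies in the closed span of the eigenvectors. Thus the spectrum is discrete. Systems with discrete spectrum have entropy zero, and by the variational principle the topological entropy of $X_S$ is zero, see \cite{W}. This is the second assertion.
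\end{proof}

\begin{corollary}\label{C4.5}
Let $S$ be a stationary ergodic random subset of $\ZZ$ whose law does not have discrete spectrum. Then almost surely there are $W\in\tilde{\mathcal W}_8$ and $a\notin S$, depending on $S$, such that $\Delta_{S-a}\ne\tilde\Delta_{(S-a)^c}^{-1}$.
\end{corollary}

\begin{proof}
By the ergodic theorem the law is almost surely carried by $X_S$. Apply Corollary \ref{C4.4} and Lemma \ref{L3.1}.
\end{proof}

\begin{remark}
Many explicit sets are excluded as well. The Thue--Morse and Rudin--Shapiro sets are not exact, since their spectra have a continuous part \cite{Q}. The set of squarefree numbers is not exact, since it has positive entropy \cite{P}. Let $\alpha$ be irrational, $J\subseteq\TT$ an arc of length $p\in(0,1)$, and $S=\{n:n^2\alpha\in J\}$. Weyl's equidistribution theorem gives $\rho(n)\ge2p(1-p)$ for all $n\ne0$, so $S$ is not exact. The same bound holds almost surely if $S$ arises from the negative integers by keeping each one independently with probability $p$.
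\end{remark}

\section{{\bf Aperiodic exact sets}}

From now on $\GG=\ZZ$. The next theorem shows that exact sets can be far from periodic.

\begin{theorem}\label{T5.1}
A set $S\subseteq\ZZ$ is exact in each of the following cases.
\begin{itemize}
\item[(a)] $S=\{n:n\alpha\in J\}$, where $\alpha$ is irrational and $J\subseteq\TT$ has finite boundary.
\item[(b)] There is a constant $\kappa$ such that, for infinitely many $N$, at most $\kappa$ residue classes modulo $N$ meet both $S$ and $\ZZ\setminus S$.
\end{itemize}
\end{theorem}

Case (a) includes all Sturmian sets. Case (b) includes the Toeplitz sets with boundedly many holes per period, and also the set of non-zero integers with even $2$-adic valuation. Both cases are derived from an averaging principle.

\begin{lemma}\label{L5.2}
Let $(\mu_N)$ be a sequence of discrete probability measures on $\TT$ with $\int e_n\,d\mu_N\to0$ for every $n\ne0$. Put $A_Nh(x)=\int h(x+t)\,d\mu_N(t)$. Suppose that for all scalar $f,g\in L^1$ with spectra in $S$ and $\ZZ\setminus S$ the series $A_N(f\bar g)$ converges absolutely almost everywhere, and that
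\begin{equation}\label{5.1}
 \int|A_N(f\bar g)|^{1/2}\,d\lambda\le C\big(\|f\|_1\|g\|_1\big)^{1/2}
\end{equation}
with $C$ independent of $N,f,g$. Then $S$ is exact.
\end{lemma}

\begin{proof}
Let $f',g'$ be Fej\'er means of such $f,g$, and write
\[
 f\bar g=f'\overline{g'}+(f-f')\bar g+f'\,\overline{(g-g')}.
\]
The first term is a polynomial with integral zero, so $A_N(f'\overline{g'})\to0$ uniformly. Apply (\ref{5.1}) to the other two terms, and then let $f'\to f$ and $g'\to g$ in $L^1$. This gives $\int|A_N(f\bar g)|^{1/2}\,d\lambda\to0$.

Now let $f,g$ be vector valued as in Lemma \ref{L3.1}(ii). Summing over the coordinates we see that $A_N(fg^*)\to0$ in measure. On the other hand, the $A_N$ are contractions of $L^1$, and $A_Nh\to\int h\,d\lambda$ for polynomials $h$. Hence $A_N(fg^*)\to\int fg^*\,d\lambda$ in $L^1$, and this integral is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5.1}]
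Let $f,g$ be scalar functions as in Lemma \ref{L5.2}.

(a) For $N\ge2$ define a function on $\TT$ by
\[
 \tau_N(\xi)=\sqrt{3N/2}\,\max(1-N|\xi|,0)=\sum_{j\in\ZZ}\phi_j\mathrm e^{2\pi ij\xi},\qquad |\xi|\le\tfrac12 .
\]
Its coefficients satisfy $\phi_j\ge0$, $\sum\phi_j=\sqrt{3N/2}$ and $\sum\phi_j^2=1$. Let $\mu_N$ give mass $\phi_j^2$ to the point $j\alpha$. Then $\int e_n\,d\mu_N=(\tau_N*\tau_N)(n\alpha)$, which vanishes for fixed $n\ne0$ and large $N$. Put
\[
 f_\xi(x)=\sum_j\phi_jf(x+j\alpha)\mathrm e^{-2\pi ij\xi},\qquad f^\#(x)=\sum_j\phi_j|f(x+j\alpha)|,
\]
and define $g_\xi$ and $g^\#$ likewise. We have $|f_\xi|\le f^\#$ and $\|f^\#\|_1=\sqrt{3N/2}\,\|f\|_1$. Wherever $f^\#$ and $g^\#$ are finite, the series $A_N(f\bar g)$ converges absolutely, and Parseval's identity in $\xi$ gives
\[
 A_N(f\bar g)(x)=\int_\TT f_\xi(x)\overline{g_\xi(x)}\,d\xi .
\]
The $n$-th Fourier coefficient of $f_\xi$ is $\hat f(n)\tau_N(n\alpha-\xi)$. If the distance of $\xi$ from $\partial J$ exceeds $1/N$, the arc of radius $1/N$ about $\xi$ lies in $J$ or in its complement. In that case $g_\xi=0$ or $f_\xi=0$ almost everywhere. By Fubini's theorem,
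\[
 |A_N(f\bar g)|\le\frac{2\,\#\partial J}N\,f^\#g^\#\qquad\text{almost everywhere.}
\]
The Cauchy--Schwarz inequality yields (\ref{5.1}) with $C=(3\,\#\partial J)^{1/2}$.

(b) Let $N$ run through the given moduli, and let $\mu_N$ be uniformly distributed on the points $j/N$. For $r$ modulo $N$ put
\[
 f_r(x)=\frac1N\sum_{j=0}^{N-1}f(x+j/N)\mathrm e^{-2\pi ijr/N}.
\]
This is the part of $f$ with frequencies in $r+N\ZZ$, and $\|f_r\|_1\le\|f\|_1$. The finite Parseval identity gives $A_N(f\bar g)=\sum_rf_r\bar g_r$. At most $\kappa$ terms are non-zero, so (\ref{5.1}) holds with $C=\kappa$.
\end{proof}

In Nakazi's prediction problem one observes the past and finitely many future values. Duality persists for certain infinite sets of future values.

\begin{theorem}\label{T5.3}
Let $\Gamma=\{n_1<n_2<\dots\}\subseteq\NN$ satisfy $\inf_kn_{k+1}/n_k>1$. Then $S=(-\NN)\cup\Gamma$ is exact. In particular $\Delta_S=\tilde\Delta_{\NN\setminus\Gamma}^{-1}$ for all $q$ and all $W\in\tilde{\mathcal W}_q$.
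\end{theorem}

\begin{proof}
We reduce the assertion to an $H^{1/2}$ argument like the one used for half-lines in \cite[Thm.~3.11]{FK}. The classical theorems quoted below can be found in \cite{D,Zy} and are applied coordinatewise.

Let $f,g$ be as in Lemma \ref{L3.1}(ii). By Kolmogorov's theorem the analytic part $\sum_{n\in\Gamma}\hat f(n)z^n$ of the integrable function $f$ belongs to $H^{1/2}$. On lacunary series the $L^{1/2}$- and $L^2$-norms are equivalent, so $\sum_{n\in\Gamma}|\hat f(n)|^2<\infty$. Paley's inequality states that $\sum_{n\in\Gamma}|\hat h(n)|^2\le C\|h\|_1^2$ for $h\in H^1$. Together with the Hahn--Banach theorem it provides a bounded function $b$ with $\hat b(n)=\hat f(n)$ for all $n\ge0$.

The spectrum of $b$ lies in $S$. Approximating $g$ in $L^1$ by its Fej\'er means we get $\int gb^*\,d\lambda=0$. The coordinates of $g$ and of $(f-b)^*$ belong to $H^1$, and the latter vanish at the origin. Hence $g(f-b)^*$ belongs to $H^{1/2}$ and vanishes at the origin. Its boundary function is integrable, so by Smirnov's theorem it belongs to $H^1$ and has integral zero. Thus $\int gf^*\,d\lambda=0$, and Lemma \ref{L3.1} gives both assertions.
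\end{proof}

\section{{\bf Codings of rotations of a torus}}

Let $\alpha\in\TT^d$ generate a dense subgroup. By a $C^2$ window we mean a set $\Omega=\{\Theta>0\}$, where $\Theta$ is a real $C^2$ function on $\TT^d$ whose gradient does not vanish on $\{\Theta=0\}$. The coding
\[
 S=\{n\in\ZZ:n\alpha\in\Omega\}
\]
is almost periodic, since by unique ergodicity $\rho(n)$ is the volume of $\Omega\bigtriangleup(\Omega+n\alpha)$. Call $\Omega$ {\it reduced} if it is not invariant under any subtorus of positive dimension. Passing to a quotient torus, we can represent every such $S$ other than $\emptyset$ and $\ZZ$ by a reduced window with $d\ge1$.

\begin{theorem}\label{T6.1}
Let $d\ge1$, let $\alpha$ generate a dense subgroup of $\TT^d$, and let $\Omega\subseteq\TT^d$ be a reduced $C^2$ window. Then $S$ is exact if and only if $d=1$. For $d\ge2$ it is not $8$-exact.
\end{theorem}

\begin{proof}
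The case $d=1$ is contained in Theorem \ref{T5.1}(a). Let $d\ge2$, and let $\nu=\nabla\Theta/|\nabla\Theta|$ be the inner unit normal on $\partial\Omega$. By the divergence theorem $\int_{\partial\Omega}\nu=0$. If a vector $y\ne0$ were orthogonal to all normals, the distributional derivative of $1_\Omega$ in direction $y$ would vanish. Then $\Omega$ would be invariant under the closure of $\mathbb Ry$ in $\TT^d$, which is excluded. Hence $\nu\cdot y$ takes both signs on $\partial\Omega$ for every $y\ne0$.

We claim that there are two different normals $\nu_1,\nu_{-1}$ and a vector $y\ne0$ orthogonal to both. For $d\ge3$ any two different normals will do. For $d=2$ we need a pair of opposite normals. Suppose that there is none. The boundary consists of finitely many disjoint closed curves $\gamma_i$, and the normals along each of them fill a closed arc of length less than $\pi$. So $m_i=\int_{\gamma_i}\nu$ is a positive multiple of a normal. Up to rotation by a right angle, $m_i$ is the homology class of $\gamma_i$. Disjoint curves have intersection number zero, so all $m_i$ are parallel. As their sum is zero, two of them point in opposite directions. This contradiction proves the claim.

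Put $x=\nu_1-\nu_{-1}$. Then $\sigma\nu_\sigma\cdot x>0$ for $\sigma=\pm1$. Define
\[
 \zeta_k=2^{-10k}y\quad(k\text{ odd}),\qquad \zeta_k=2^{-15k}x\quad(k\text{ even}).
\]
Choose integers $v_k$ such that $v_k\alpha$ lies within $2^{-20k}$ of $\zeta_k$ in $\TT^d$. There are infinitely many choices at each step, so $(v_k)$ can be taken dissociate.

Let $|k-l|=1$ and $\sigma=\pm1$. If $k$ is even, let $b$ be a boundary point with normal $\nu_\sigma$. If $k$ is odd, let $b$ be a boundary point with $\sigma\nu(b)\cdot y>0$. We let $b$ depend only on $\sigma$ and the parity of $k$. Choose $a\in\ZZ$ such that $a\alpha$ lies within $2^{-20k}$ of $b-\sigma\zeta_k/2$. For $0\le i<2^l$ and $0\le j\le2^k$ we have
\[
 (a+iv_l+j\sigma v_k)\alpha=b+h+O(2^{-19k}),\qquad h=(j-\tfrac12)\sigma\zeta_k+i\zeta_l,
\]
where $|h|=O(2^{-9k})$. By Taylor's formula the value of $\Theta$ at this point is $\nabla\Theta(b)\cdot h+O(2^{-18k})$. For even $k$ the vector $\zeta_l$ is orthogonal to $\nabla\Theta(b)$. For odd $k$ we have $|i\zeta_l|=O(2^{-14k})$. So the value equals
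\[
 c\,(j-\tfrac12)2^{-15k}+O(2^{-18k})\qquad\text{or}\qquad c\,(j-\tfrac12)2^{-10k}+O(2^{-14k}),
\]
according as $k$ is even or odd. Here $c>0$ depends only on $\sigma$ and the parity of $k$, and the error terms are uniform in $i$ and $j$.

For all large $k$ this value is negative if $j=0$ and positive if $1\le j\le2^k$. Thus (\ref{3.3}) holds for a sufficiently large $k_0$, and Theorem \ref{T3.2} completes the proof.
\end{proof}

\begin{remark}
For $d\ge2$, Theorem \ref{T6.1} shows in particular that the visiting times to a small euclidean ball form an almost periodic set which is not exact. Two questions are left open. One is the description of the exact codings with non-smooth windows. The other is whether every $1$-exact subset of $\ZZ$ is almost periodic.
\end{remark}

\renewcommand{\refname}{{\bf References}}
\begin{thebibliography}{99}

\bibitem{BBB} {\sc A.~Baranov, Yu.~Belov, A.~Borichev}, Hereditary completeness for systems of exponentials and reproducing kernels, Adv. Math. 235 (2013), 525--554.

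\bibitem{CMiP} {\sc R.~Cheng, A.~G.~Miamee, M.~Pourahmadi}, Some extremal problems in $L^p(w)$, Proc. Amer. Math. Soc. 126 (1998), 2333--2340.

\bibitem{D} {\sc P.~L.~Duren}, Theory of $H^p$ Spaces, Academic Press, New York, 1970.

\bibitem{FK} {\sc M.~Frank, L.~Klotz}, A duality method in prediction theory of multivariate stationary sequences, Math. Nachr. 244 (2002), 64--77; arXiv:math/0106056.

\bibitem{H} {\sc H.~Helson}, Note on harmonic functions, Proc. Amer. Math. Soc. 4 (1953), 686--691.

\bibitem{KPI} {\sc Y.~Kasahara, M.~Pourahmadi, A.~Inoue}, Applications of a finite-dimensional duality principle to some prediction problems, arXiv:0708.3895.

\bibitem{KM} {\sc L.~Klotz, C.~M\"adler}, Duality results for a general trigonometric approximation problem, arXiv:1711.07708.

\bibitem{LSS} {\sc D.~Lenz, T.~Spindeler, N.~Strungaru}, Pure point spectrum for dynamical systems and mean, Besicovitch and Weyl almost periodicity, Ergodic Theory Dynam. Systems 44 (2024), 524--568.

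\bibitem{Mi} {\sc A.~G.~Miamee}, On basicity of exponentials in $L^p(d\mu)$ and general prediction problems, Period. Math. Hungar. 26 (1993), 115--124.

\bibitem{MiP} {\sc A.~G.~Miamee, M.~Pourahmadi}, Best approximations in $L^p(d\mu)$ and prediction problems of Szeg\H{o}, Kolmogorov, Yaglom, and Nakazi, J. London Math. Soc. (2) 38 (1988), 133--145.

\bibitem{MS} {\sc S.~Modena, L.~Sz\'ekelyhidi, Jr.}, Non-uniqueness for the transport equation with Sobolev vector fields, Ann. PDE 4 (2018), Paper 18.

\bibitem{N} {\sc T.~Nakazi}, Two problems in prediction theory, Studia Math. 78 (1984), 7--14.

\bibitem{P} {\sc R.~Peckner}, Uniqueness of the measure of maximal entropy for the squarefree flow, Israel J. Math. 210 (2015), 335--357.

\bibitem{PW} {\sc W.~Pusz, S.~L.~Woronowicz}, Functional calculus for sesquilinear forms and the purification map, Rep. Math. Phys. 8 (1975), 159--170.

\bibitem{Q} {\sc M.~Queff\'elec}, Substitution Dynamical Systems -- Spectral Analysis, Lecture Notes in Math. 1294, Springer, Berlin, 1987.

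\bibitem{Se} {\sc A.~V.~Semenov}, Hereditary completeness for systems of exponentials in weighted $L^2$-spaces, arXiv:2503.18131.

\bibitem{Sz} {\sc E.~Szemer\'edi}, On sets of integers containing no $k$ elements in arithmetic progression, Acta Arith. 27 (1975), 199--245.

\bibitem{U} {\sc K.~Urbanik}, A duality principle for stationary random sequences, Colloq. Math. 86 (2000), 153--162.

\bibitem{W} {\sc P.~Walters}, An Introduction to Ergodic Theory, Springer, New York, 1982.

\bibitem{Zh} {\sc V.~V.~Zhikov}, Weighted Sobolev spaces, Sb. Math. 189 (1998), 1139--1170.

\bibitem{Zy} {\sc A.~Zygmund}, Trigonometric Series, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
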